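# Easier Checked Than Done: The Complexity of Finding Action Updates in Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic ATL-D and its epistemic extension ATEL-D describe updates that grant and revoke actions. The *update existence problem* asks whether some sequence of updates makes a goal true in a given finite model. It is known to be NP-complete for ATL-D when the size of the sequence is bounded in unary, and it was left open for ATEL-D. Under the memoryless semantics of these logics, we prove that the problem is PSPACE-complete for both if the bound is binary or absent, and $\Sigma_2^P$-complete for ATEL-D if the bound is unary. The lower bounds need only one agent, two actions and a fixed goal, and they persist if actions can only be granted. If actions can only be revoked and information is perfect, all three versions are NP-complete.

## 1 Introduction

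A deployed multi-agent system is often repaired by changing what its agents may do. If the changes are issued as rules of the form "wherever $\varphi$ holds, allow (or forbid) action $\alpha$", then each change also affects which situations later rules can describe. Consider the following scenario.

> A care robot serves two identical medicine cabinets. At one she may only dispense, and at the other she may only restock. We want to exchange the two roles. A rule can single out a cabinet only by what the robot may do there. If the permissions at the two cabinets ever coincide, no later rule will tell them apart. As a result, no sequence of grants and revocations performs the exchange.

Galimullin, Grosinger and Mittelmann (2026), henceforth GGM, formalise such rules in ATL-D, an extension of Alternating-time Temporal Logic (ATL) (Alur, Henzinger and Kupferman 2002), and in its epistemic version ATEL-D. They show that model checking is P-complete and $\Delta_2^P$-complete, respectively. They also show that the existence of a successful update sequence of size at most $n$ is NP-complete for ATL-D, its granting fragment ATL-D$^+$, and its revoking fragment ATL-D$^-$.

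Their algorithm guesses the whole sequence, so it gives membership in NP when $n$ is written in unary. It does not determine how hard it is to decide whether a system can be repaired at all. GGM list update existence for ATEL-D as an open problem.

**Contribution.** We determine the complexity of update existence for ATL-D and ATEL-D with a unary bound, a binary bound, and no bound. The table gives our results. A class on its own denotes completeness, and the entries marked † are due to GGM.

| Logic | Unary bound | Binary bound, or no bound |
|---|---|---|
| ATL-D, ATL-D$^+$ | NP † | PSPACE |
| ATL-D$^-$ | NP † | NP |
| ATEL-D, ATEL-D$^+$ | $\Sigma_2^P$ | PSPACE |
| ATEL-D$^-$ | $\Sigma_2^P$ | $\Sigma_2^P$-hard, in PSPACE |

In particular, the NP bound for ATL-D does not extend to binary $n$ unless NP = PSPACE. Our PSPACE upper bounds rest on the fact that sequences of singly exponential size suffice, however deeply updates are nested. For ATL-D we also show that exponentially many updates can be necessary.

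Section 2 treats perfect information, Section 3 treats imperfect information, and Section 4 discusses related work. Two longer proofs are in the Technical Appendix.

## 2 ATL with Dynamic Actions

### 2.1 Syntax and Semantics

We recall the framework of GGM. Let $Ag$ and $Act$ be finite non-empty sets of agents and actions.

**Definition 1 (ATL-D).** Formulas $\varphi$ and lists $\pi$ are given by

$$\varphi ::= p \mid has(a,\alpha) \mid \neg\varphi \mid (\varphi\lor\varphi) \mid \langle\!\langle A\rangle\!\rangle \mathsf X\varphi \mid \langle\!\langle A\rangle\!\rangle \varphi\,\mathsf U\,\varphi \mid \langle\!\langle A\rangle\!\rangle \varphi\,\mathsf R\,\varphi \mid [\pi]^+\varphi \mid [\pi]^-\varphi,$$

$$\pi ::= \varphi:\alpha\to A \mid \pi,\pi,$$

where $p$ is a proposition, $a\in Ag$, $\alpha\in Act$ and $A\subseteq Ag$. ATL-D$^+$ omits $[\pi]^-$, ATL-D$^-$ omits $[\pi]^+$, and ATL omits both together with $has$.

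We call $[\pi]^\pm$ an *update*, $\varphi:\alpha\to A$ an *item*, and $\varphi$ its *guard*. All other formula constructors, including the atoms, are *static*. The *size* of an expression is its number of symbols. We use the usual abbreviations, including $\mathsf F$, and write $\Diamond$ for $\langle\!\langle Ag\rangle\!\rangle\mathsf X$.

**Definition 2 (CGS).** A *concurrent game structure* is a tuple $G=(V,\ell,d,o)$. Here $V$ is a finite set of states, $\ell$ labels each state with finitely many propositions, $d(a,v)\subseteq Act$ is the non-empty set of actions available to $a$ at $v$, and $o:V\times Act^{Ag}\to V$ is a total transition function.

Models are given explicitly, together with $Ag$ and $Act$, and $|G|$ is the length of this description. A *successor* of a state is the outcome of an available joint action.

**Definition 3 (Semantics).** The atom $has(a,\alpha)$ holds at $v$ iff $\alpha\in d(a,v)$. The strategic operators have their ATL meaning, with memoryless strategies that choose available actions.

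The *effect* of a list $\pi$ is the set $e$ of triples $(a,v,\alpha)$ such that some item $\varphi:\alpha\to A$ of $\pi$ has $a\in A$ and $\varphi$ true at $v$. Put $e(a,v)=\{\alpha\mid(a,v,\alpha)\in e\}$.

- The update $[\pi]^+$ replaces each $d(a,v)$ by $d(a,v)\cup e(a,v)$.
- The update $[\pi]^-$ replaces each $d(a,v)$ by $d(a,v)\setminus e(a,v)$, unless this set is empty, in which case $d(a,v)$ is kept.

The formula $[\pi]^\pm\psi$ holds at $v$ iff $\psi$ holds at $v$ in the updated model.

A *configuration* is the part of a model that updates can change, which in this section is $d$. The *extension* of a formula in a configuration is the set of states satisfying it. We write $c\pm e$ for the result of applying effect $e$ to configuration $c$ with the given sign.

For a logic $\mathsf L$, we say that $c'$ is *reachable* from $c$ if some, possibly empty, sequence of $\mathsf L$-updates leads from $c$ to $c'$. The guards of an $\mathsf L$-update are arbitrary formulas of $\mathsf L$.

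In all our lower bounds, $Ag=\{a\}$ and $Act=\{\alpha,\beta\}$. We then call $d(a,v)$ the *colour* of $v$ and name the three colours
$$1=\{\alpha\},\qquad 0=\{\beta\},\qquad *=\{\alpha,\beta\}.$$

### 2.2 Expressivity of Updates

#### Short Sequences

A shortest sequence visits no configuration twice, so it has at most exponentially many updates. Its guards, however, may contain further sequences, and so on recursively. Merely excluding repetitions leaves a doubly exponential bound on the size. We do better by counting the distinctions between states that a guard relies on.

**Theorem 1.** *There is a polynomial $f$ with the following property. In each of ATL-D, ATL-D$^+$ and ATL-D$^-$, if a configuration $c'$ of a CGS $G$ is reachable from $c$, then some sequence of size at most $2^{f(|G|)}$ leads from $c$ to $c'$.*

*Proof.* Choose $N=2^{\mathrm{poly}(|G|)}$ to bound $|V|$, the number of configurations, the number of items when guards are identified with their extensions, and the number of symbols added by one grammar rule. We use the following observation.

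(∗) Suppose that a sequence leads from $c$ to $c'$, and that each of its guards, in the configuration where it is evaluated, has the same extension as a formula of size at most $s$. Then a sequence of size $O(N^3s)$ leads from $c$ to $c'$.

To see this, cut out the segments between repeated configurations. Within each update, delete items that duplicate another up to the extension of the guard. Then replace the remaining guards, of which there are at most $N^2$.

Now let $\varphi$ be evaluated in $c$. List the occurrences of its subformulas, including those inside guards, in order of evaluation: each formula comes after all its parts, and in $[\pi]^\pm\chi$ the guards of $\pi$ come before everything in $\chi$. For an occurrence $\psi$, let $\rho_\psi$ be the sequence, outermost first, of those updates $[\pi]^\pm$ such that $\psi$ lies in the body $\chi$ of $[\pi]^\pm\chi$.

The *value* of $\psi$ is the extension of $\rho_\psi\psi$ in $c$. This is also the extension of $\psi$ in the configuration where it is evaluated. The *rank* of $\varphi$ in $c$ is the number of atoms of the Boolean algebra of subsets of $V$ generated by all these values. It is at most $|V|$.

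Let $M=KN^5$ for a sufficiently large constant $K$. We show by induction on $r$, for all configurations at once, that a formula of rank $r$ in $c$ has the same extension in $c$ as a formula of size at most $M^r$. For $r=1$, use $\top$ or $\bot$.

Let $r>1$. Call an occurrence *fresh* if its value is outside the algebra generated by the earlier values. There are fewer than $r$ fresh occurrences, and their values generate the whole algebra.

Let $\psi$ be fresh. Its main constructor is static, since $[\pi]^\pm\chi$ has the same value as the earlier occurrence $\chi$. The guards of $\rho_\psi$ and the arguments of $\psi$, with all their parts, precede $\psi$. The values that precede $\psi$ generate a proper subalgebra. Hence each of these guards and arguments has rank less than $r$ in the configuration where it is evaluated. By the induction hypothesis and (∗), the value of $\psi$ is the extension in $c$ of a formula of size $O(N^3M^{r-1})$.

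The extension of $\varphi$ is a union of at most $r$ atoms, each an intersection of fewer than $r$ fresh values or their complements. It is therefore defined by a formula of size $O(N^5M^{r-1})$, which is at most $M^r$. This completes the induction.

The theorem follows from (∗) with $s=M^{|V|}$. No step introduces an update of a new sign, so the proof covers both fragments. ∎

For revocations alone, a much smaller witness exists.

**Theorem 2.** *In ATL-D$^-$, every reachable configuration of a CGS $G$ is reachable by at most one update, of size polynomial in $|G|$.*

The idea is to show that any two distinguishable states are distinguished by a formula of polynomial size. A revocation can record a distinction in the available actions, so the formula that found it need not be repeated. The proof is in the Technical Appendix.

#### Lost Distinctions

The next lemma is our tool for showing that states cannot be told apart. A configuration *respects* a relation on states if related states have the same colour.

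**Lemma 1.** *Let there be one agent, let $\mathsf L$ be ATL-D or ATL-D$^+$, and let $\mathcal D$ be a set of configurations closed under $\mathsf L$-updates. Suppose that relations $R_d\subseteq V\times V$, for $d\in\mathcal D$, satisfy the following conditions.*

*(a) Related states have the same label, and $d$ respects $R_d$.*

*(b) If $uR_dv$, then in $d$ each successor of either state is equal or related, in either order, to a successor of the other.*

*(c) If an $\mathsf L$-update leads from $d$ to $d'$, and $d'$ respects $R_d$, then $R_d\subseteq R_{d'}$.*

*Then $R_d$-related states satisfy the same $\mathsf L$-formulas in $d$, and every configuration reachable from $d$ respects $R_d$.*

*Proof.* We prove the first claim by induction on formulas, for all $d\in\mathcal D$. Atoms are covered by (a), and Boolean cases are immediate. With one agent, the strategic operators are the CTL operators. They preserve invariance because, by (b), the reflexive and symmetric closure of $R_d$ is a bisimulation.

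For $[\pi]^\pm\chi$, related states agree on their colour and on the guards. Hence the updated configuration $d'$ respects $R_d$, and (c) lets us apply the induction hypothesis to $\chi$ in $d'$. Repeating this last argument along a sequence proves the second claim. ∎

Call a relation $R$ *stable* if $uRv$ implies that $\ell(u)=\ell(v)$ and that, for every action $\gamma$, the states $o(u,\gamma)$ and $o(v,\gamma)$ are equal or related. Put $R_d=R$ if $d$ respects $R$, and $R_d=\emptyset$ otherwise. Lemma 1 then gives the following.

**Corollary 1.** *With one agent, if a configuration respects a stable relation, then so does every configuration reachable from it.*

**Example 1 (Cabinets).** Model the cabinets by two states with the same label, whose transitions all lead to a common sink. This pair is a stable relation, and its colours are $(1,0)$. To reach $(0,1)$, the colours must never coincide. But the only pairs of distinct colours that can be reached in this way are $(1,0)$, $(*,0)$ and $(1,*)$.

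### 2.3 Computational Problems

**Definition 4 (Update existence).** Given a model $G$, a state $v$ and a goal $\varphi\in\mathsf L$, the *unbounded* update existence problem for $\mathsf L$ asks whether $G,v\models\rho\,\varphi$ for some sequence $\rho$ of $\mathsf L$-updates. In the *unary* and *binary* problems, the input also contains a number $n$ in the respective notation, and $\rho$ must have size at most $n$.

#### Upper Bound

By Theorem 1, the unbounded problem reduces in polynomial time to the binary one. We solve the latter by guessing a sequence without storing it. We use three kinds of assertion:

- $\mathrm{Form}(c,X)$: some formula has extension $X$ in $c$.
- $\mathrm{List}(c,e)$: some list has effect $e$ in $c$.
- $\mathrm{Seq}(c,c')$: some sequence leads from $c$ to $c'$.

They are derived by the following rules, where $\pm$ ranges over the signs allowed in $\mathsf L$.

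1. From $\mathrm{Form}(c,X_1),\dots,\mathrm{Form}(c,X_m)$ infer $\mathrm{Form}(c,X)$, if a static constructor of arity $m\in\{0,1,2\}$ maps these extensions to $X$ in $c$.
2. From $\mathrm{Form}(c,X)$ infer $\mathrm{List}(c,A\times X\times\{\alpha\})$.
3. From $\mathrm{List}(c,e)$ and $\mathrm{List}(c,e')$ infer $\mathrm{List}(c,e\cup e')$.
4. From $\mathrm{List}(c,e)$ and $\mathrm{Form}(c\pm e,X)$ infer $\mathrm{Form}(c,X)$.
5. From $\mathrm{List}(c,e)$ and $\mathrm{Seq}(c\pm e,c')$ infer $\mathrm{Seq}(c,c')$.
6. Infer $\mathrm{Seq}(c,c)$.

In rule 1 it suffices to use the propositions of $G$ and one further proposition. The *cost* of a rule instance is the number of symbols added by the corresponding constructor. A derivation is a parse tree annotated with its semantics. So an assertion has a derivation of total cost at most $n$ iff it has a witness of size at most $n$.

**Algorithm 1.** Nondeterministic search for a derivation of $J$ of cost at most $n$.

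```
procedure DERIVE(J, n)
  loop
    guess a rule instance with conclusion J and cost k ≤ n
    reject if there is none or the guessed instance is invalid
    case no premise:
        return
    case one premise J1:
        (J, n) ← (J1, n − k)
    case two premises, named J1 and J2 in a guessed order:
        guess n1 ≤ n2 with n1 + n2 = n − k
        DERIVE(J1, n1)
        (J, n) ← (J2, n2)
```

Assertions have polynomial size, and rule instances can be checked in polynomial time by ATL model checking. Each recursive call at least halves the budget, so the stack has $O(\log n)$ frames.

To solve the binary problem, guess $c'$, check the goal at $v$ in $c'$, and run the procedure on $\mathrm{Seq}(d,c')$ and $n$. Since NPSPACE = PSPACE (Savitch 1970), we obtain the following.

**Theorem 3.** *The binary and unbounded update existence problems for ATL-D, ATL-D$^+$ and ATL-D$^-$ are in PSPACE.*

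#### Granting and Revoking

The *solution graph* of a CNF formula has the satisfying assignments as vertices, with an edge between two that differ in exactly one variable. We use two results of Gopalan, Kolaitis, Maneva and Papadimitriou (2009). First, deciding whether two given solutions of a 3-CNF formula are connected is PSPACE-complete. Second, there are 3-CNF formulas in $m$ variables with two connected solutions at distance $2^{\Omega(\sqrt m)}$.

The difficulty in using these results is that a goal inspects only the final configuration. We arrange that violating a clause at any time destroys a distinction that the goal needs.

**Theorem 4.** *The binary and unbounded update existence problems for ATL-D are PSPACE-complete. Hardness holds for one agent, two actions and a fixed ATL goal. Moreover, there is a family of positive instances of this kind in which every successful sequence has $2^{|G|^{\Omega(1)}}$ updates.*

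*Proof.* By Theorems 1 and 3, it suffices to prove the lower bounds for the unbounded problem. Let $\Psi$ be a 3-CNF formula in $m$ variables, without tautological clauses, and let $s,t$ be solutions.

A *cube* is a vector $\mu\in\{0,1,*\}^m$, viewed also as the set of assignments obtained by filling in the stars. It is *safe* if every clause has a literal made true by a $0$ or $1$ entry of $\mu$. A *pattern* is a map from the variable indices of one clause to $\{0,1,*\}$ that makes no literal of that clause true in this sense. There are at most eight patterns per clause, and a cube is safe iff it extends no pattern.

*The model.* We build it in four steps.

1. *Core.* Take states $h_0,\dots,h_m$ labelled $hub$, and states $x_1,\dots,x_m$, with $x_i$ labelled $p_i$. The states $h_1,\dots,h_m$ also carry $p$. Action $\alpha$ leads from $h_i$ to $h_{i+1}$ for $i<m$, and from $h_m$ and every $x_i$ to $h_1$. Action $\beta$ leads from $h_i$ to $x_i$ for $i\ge1$, and from $h_0$ and every $x_i$ to $h_0$. Every $h_i$ has colour $*$.

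2. *Copies.* For each pattern $P$, add a copy $h_i^P$ of every $h_i$, and a copy $x_i^P$ of $x_i$ for $i\in\operatorname{dom}P$. Copies keep their labels. Put $o(v^P,\gamma)=o(v,\gamma)^P$ if that copy exists, and $o(v^P,\gamma)=o(v,\gamma)$ otherwise. The state $h_i^P$ has colour $*$, and $x_i^P$ has colour $P(i)$.

3. *Twins.* For each state $v$ so far, except $x_1,\dots,x_m$, add two states with the same label and outgoing transitions as $v$. Give them the two colours that $v$ does not have.

4. *Inspectors.* Let $v_1,\dots,v_r$ be all states so far. Let $\kappa_j=t_i$ if $v_j=x_i$, and otherwise let $\kappa_j$ be the colour of $v_j$. Add states $e_1,\dots,e_r$ of colour $*$, with $e_j$ labelled $insp$ and $q_{\kappa_j}$. One action leads from $e_j$ to $v_j$: this is $\alpha$ if $v_j$ carries $p$, and $\beta$ otherwise. The other action leads to $e_{j+1}$, where $e_{r+1}=e_1$. An inspector carries $p$ iff its unique incoming transition uses $\alpha$.

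For a cube $\mu$, let $d_\mu$ give each $x_i$ the colour $\mu_i$ and all other states the colours above. The initial configuration is $d_s$.

*The goal.* Every $\alpha$-transition ends in a $p$-state and every $\beta$-transition in a $\neg p$-state. So in every configuration the colours are defined by
$$col_1=\Diamond p\land\neg\Diamond\neg p,\qquad col_0=\neg\Diamond p\land\Diamond\neg p,\qquad col_*=\Diamond p\land\Diamond\neg p.$$
The goal, evaluated at $e_1$, is
$$\neg\langle\!\langle\{a\}\rangle\!\rangle\mathsf F\,\neg\bigwedge_{\kappa\in\{0,1,*\}}\Big(q_\kappa\to\big(col_*\land\Diamond(\neg insp\land col_\kappa)\big)\Big).$$
It holds in $d_t$. Conversely, suppose that it holds in some configuration. By induction on $j$, each $e_j$ is accessible from $e_1$ and has colour $*$, and its only non-inspector successor $v_j$ has colour $\kappa_j$. So the goal holds in $d_t$ only. It remains to show that $d_t$ is reachable from $d_s$ iff $s$ and $t$ are connected.

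*From paths to updates.* For a safe cube $\mu$, let
$$\delta_{\mu,i}=p_i\land\bigwedge_{j=1}^m\Diamond\,\langle\!\langle\{a\}\rangle\!\rangle\, hub\ \mathsf U\ (p_j\land col_{\mu_j}).$$
We claim that its extension in $d_\mu$ is $\{x_i\}$. It holds at $x_i$, because every $x_j$ is accessible through hubs from both $h_0$ and $h_1$.

Any other $p_i$-state is some $x_i^P$ or one of its twins, so its successors are among $h_0^P,h_1^P$. As $\mu$ is safe, there is $j\in\operatorname{dom}P$ with $P(j)\ne\mu_j$. The only $p_j$-state accessible through hubs from these successors is $x_j^P$, which has colour $P(j)$. So the $j$-th conjunct fails, which proves the claim.

Let $s',s''$ be solutions that differ only at position $i$, and let $\mu$ be $s'$ with a star at $i$. This cube is safe, since no clause is tautological. Grant the missing action with guard $\delta_{s',i}$, and then revoke the old action with guard $\delta_{\mu,i}$. This leads from $d_{s'}$ through $d_\mu$ to $d_{s''}$. Hence any path from $s$ to $t$ can be followed.

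*From updates to paths.* Let $d_s=d^0,\dots,d^k=d_t$ be the configurations along a sequence of $k$ updates.

Consider a triple consisting of a state and its two twins. Any two of its members form a stable relation that $d_t$ does not respect. By Corollary 1, the triple has three different colours in every $d^j$, and hence four available actions in total. An update only adds or only removes actions, so it cannot change any colour in the triple. Thus all hubs and copies keep their colours throughout.

Let $\mu^j$ be the cube formed by the colours of $x_1,\dots,x_m$ in $d^j$. For a pattern $P$, the relation $R_P$ consisting of all pairs $(v,v^P)$ is stable. If $\mu^j$ extended $P$, then $d^j$ would respect $R_P$. By Corollary 1 so would $d_t$, and the solution $t$ would extend $P$, which is impossible. So every $\mu^j$ is safe and consists of solutions.

Of two consecutive cubes, one contains the other, again because an update only adds or only removes actions. Choose an assignment in each cube. Two consecutive choices lie in a common safe cube, so their distance in the solution graph is at most $m$. Therefore $s$ and $t$ are joined by a path of length at most $mk$.

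This proves hardness. Applied to solutions at distance $2^{\Omega(\sqrt m)}$, it also gives the bound on the number of updates, since $|G|$ is polynomial in $m$. ∎

The guards $\delta_{\mu,i}$ are ATL formulas. Hardness therefore persists if guards may contain neither $has$ nor updates.

#### Updates of One Kind

If all updates have the same sign, the configuration can change only polynomially often along a sequence. For grants, the problem nevertheless stays hard.

**Theorem 5.** *The binary and unbounded update existence problems for ATL-D$^+$ are PSPACE-complete. Hardness holds for one agent, two actions and the goal $\Diamond\Diamond q\land\Diamond\neg\Diamond q$.*

The goal requires granting an action at exactly one of two states, so a guard must distinguish them. A guard can use a nested grant to look behind a disabled transition, but doing so erases another distinction. We use this trade to simulate the choice of a truth value, so that a suitable guard exists iff a given quantified Boolean formula is true. The proof is in the Technical Appendix.

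**Theorem 6.** *The unary, binary and unbounded update existence problems for ATL-D$^-$ are NP-complete.*

*Proof.* By Theorem 2, a successful sequence of least size, if one exists, has polynomial size. We guess it, compare its size with the bound if there is one, and apply the polynomial-time model checker of GGM.

For hardness, let $\Psi$ be a CNF formula in $m$ variables. Take a cycle of $m$ states of colour $*$, the $i$-th labelled $p_i$, in which both actions lead to the next state. The goal is $\Psi$ with its $i$-th variable replaced by $\langle\!\langle\{a\}\rangle\!\rangle\mathsf F(p_i\land has(a,\alpha))$. Every configuration determines an assignment, and every assignment is obtained with at most $m$ items $p_i:\alpha\to\{a\}$. So the goal can be achieved iff $\Psi$ is satisfiable, and then by a sequence of size $O(m)$. ∎

## 3 Epistemic ATL with Dynamic Actions

### 3.1 Syntax and Semantics

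**Definition 5 (ATEL-D).** An *iCGS* is a CGS with an equivalence relation $\sim_a$ on states for each agent, such that $v\sim_a w$ implies $d(a,v)=d(a,w)$. Strategies are memoryless and *uniform*: the strategy of $a$ is constant on each $\sim_a$-class.

ATEL-D adds the static constructor $K_a\varphi$, which holds at $v$ iff $\varphi$ holds throughout the $\sim_a$-class of $v$. Its items have the form $\varphi:\alpha\to A,B$. They change actions as before. In addition, for each $a\in A\cup B$, such an item deletes from $\sim_a$ all pairs of states that disagree on $\varphi$ before the update. The fragments ATEL-D$^+$ and ATEL-D$^-$ are defined as before.

A configuration now consists of $d$ and the relations $\sim_a$. One may require a strategy to succeed from the current state only, or also from the states that coalition members cannot distinguish from it. Our proofs apply to both readings.

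### 3.2 Update Existence and Model Checking

**Theorem 7.** *The unary update existence problem is $\Sigma_2^P$-complete for ATEL-D, ATEL-D$^+$ and ATEL-D$^-$. Hardness holds for one agent, two actions and a fixed goal. The binary and unbounded problems are $\Sigma_2^P$-hard as well.*

*Proof.* For membership, guess the sequence and model check in $\Delta_2^P$ (GGM). Under either reading, a strategic operator is evaluated with one NP query per state.

For hardness, we use the $\Sigma_2^P$-complete problem of deciding $\exists\vec x\,\forall\vec y\,\neg\Psi$ for a CNF formula $\Psi$ (Stockmeyer 1976). Replace the literals $x_i$ and $\neg x_i$ by new variables $z_i$ and $z_i'$, which we call *$z$-variables*. The resulting formula $\Phi$ is monotone in them. Let $\Theta=\bigwedge_i(z_i\lor z_i')$. By monotonicity, the instance is positive iff some assignment $\zeta$ to the $z$-variables satisfies $\Theta$ and makes $\Phi(\zeta,\vec y)$ unsatisfiable.

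*The model.* For $\Gamma\in\{\Theta,\Phi\}$, take one state for each occurrence of a literal in $\Gamma$. At this state, $\alpha$ stands for setting the variable to true and $\beta$ for setting it to false.

- The action that satisfies the literal leads to the first occurrence in the next clause. In the last clause, it leads to a sink labelled $win_\Gamma$.
- The other action leads to the next occurrence in the same clause. At the last occurrence, it leads to an unlabelled sink.

From a root state, $\alpha$ leads to the first occurrence in $\Theta$ and $\beta$ to the first occurrence in $\Phi$. Each $z$-variable also has an *anchor*, which is a sink labelled $anc$.

Occurrences of $z$-variables are labelled $ex$. The root and the occurrences of $y$-variables are labelled $all$. The occurrences and anchor of a $z$-variable $z$ also carry $p_z$. The occurrences of each variable, with its anchor if it has one, form a $\sim_a$-class. All other classes are singletons. Every state has colour $*$, except that for ATEL-D$^+$ the classes of $z$-variables have colour $0$.

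Let $bad=(ex\land K_a\neg anc)\lor\big(all\land\neg(has(a,\alpha)\land has(a,\beta))\big)$. The goal, evaluated at the root, is
$$\big(\langle\!\langle\{a\}\rangle\!\rangle\,\neg bad\ \mathsf U\ win_\Theta\big)\ \land\ \neg\langle\!\langle\{a\}\rangle\!\rangle\mathsf F(bad\lor win_\Phi).$$
The root is alone in its class, so the two readings agree there.

*From assignments to updates.* Let $\zeta$ be as required. At most one update, of linear size and with guards $p_z$, gives the class of $z$ colour $*$ if $\zeta(z)=1$ and colour $0$ otherwise. No class is split, and no state is bad. Apart from the choices at the root and the remaining sinks, uniform strategies are the assignments $(\zeta',\vec y)$ with $\zeta'\le\zeta$. The first conjunct holds because $\zeta$ satisfies $\Theta$. The second holds by the monotonicity of $\Phi$.

*From updates to assignments.* Suppose that the goal holds after a sequence of any size. The root is not bad, so it has both actions. Put $\zeta(z)=1$ iff $\alpha$ is available at the anchor of $z$.

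Updates only refine $\sim_a$. Hence an occurrence of $z$ that is not bad is still in the class of its anchor and has the same actions. The play witnessing the first conjunct uses $\alpha$ at such an occurrence in every clause of $\Theta$. So $\zeta$ satisfies $\Theta$.

Suppose that $\Phi(\zeta,\vec y)$ is true for some $\vec y$. Let the agent play $\beta$ at the root. At occurrences and anchors, let her play the action given by $(\zeta,\vec y)$ if it is available, and the other action otherwise. This strategy is uniform, since each current class lies within an original class and has a single colour. The intended action is available at every occurrence that is not bad. So the play reaches $bad$ or $win_\Phi$, contradicting the second conjunct.

The reduction is thus correct with a suitable linear bound and also with no bound. ∎

**Theorem 8.** *The binary and unbounded update existence problems are PSPACE-complete for ATEL-D and ATEL-D$^+$, with hardness for one agent, two actions and a fixed goal. For ATEL-D$^-$ they are in PSPACE.*

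*Proof.* The proof of Theorem 1 uses only three facts:

- There are $2^{\mathrm{poly}(|G|)}$ configurations, and as many items up to the extension of the guard.
- The extension of a static formula depends only on the configuration and the extensions of its arguments.
- The result of an update depends only on the configuration, the sign, and the set of its items up to the extensions of their guards.

All three hold for ATEL-D and its fragments, so Theorem 1 does too.

For Algorithm 1, let an effect also record, for each agent, the equivalence relation of agreeing on all guards of which that agent is informed. Rule 2 produces these relations for one item, and rule 3 intersects them. Assertions still have polynomial size, and instances of rule 1 can be checked in $\Delta_2^P$. So the algorithm runs in polynomial space.

For hardness, equip the models of Theorems 4 and 5 with the identity relation. No update changes it, all strategies are uniform, and $K_a\varphi$ is equivalent to $\varphi$. The same availability functions are therefore reachable as before. ∎

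This also settles model checking when update existence is part of the language. Let $\langle\star\rangle\varphi$ hold at a state iff $\varphi$ holds there after some sequence of $\mathsf L$-updates, whose guards do not contain $\langle\star\rangle$.

**Corollary 2.** *For $\mathsf L$ among ATL-D, ATL-D$^+$, ATEL-D and ATEL-D$^+$, model checking the extension of $\mathsf L$ by $\langle\star\rangle$ is PSPACE-complete.*

*Proof.* Unbounded update existence is a special case. For membership, compute extensions by recursion on the formula. For $\langle\star\rangle\varphi$, enumerate all configurations, test each for reachability using Theorem 1 and Algorithm 1, and take the union of the extensions of $\varphi$ in the reachable ones. Each level of the recursion needs polynomial space. ∎

## 4 Related Work and Discussion

**Normative Systems.** NP-completeness is the usual answer for the existence of a social law (Shoham and Tennenholtz 1992; van der Hoek, Roberts and Wooldridge 2007). Galimullin and Kuijer (2024) prove it, with and without a bound, for laws with ATL conditions. Theorem 6 is the counterpart for ATL-D$^-$, where guards can inspect the actions that nested updates remove. Theorems 4 and 5 show that granting changes the answer, unless NP = PSPACE. Higher complexities are known for norms that have memory and change during execution (Huang et al. 2016; Alechina et al. 2022). Here all updates take place before execution.

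**Dynamics of Ability.** The closest result to ours is the NP-completeness theorem of GGM. Galimullin et al. (2025) prove a similar theorem for bounded modification in the logic LAMB, also by guessing the whole update, and our reduction in Theorem 6 follows theirs in spirit. States in LAMB have names, so distinctions between them cannot be lost. He et al. (2025) show that bounded repair of game descriptions is $\Sigma_2^P$-complete. Their systems are given by logic programs, whereas in Theorem 7 the model is explicit and the second quantifier comes from uniform strategies.

**A Note on Techniques.** Algorithm 1 uses the classical idea of recursing on the smaller subtree, as in tree-size bounded alternation (Ruzzo 1980). The twins in Theorem 4 play the role of frozen cliques in graph recolouring (Bonsma and Cereceda 2009). A related static question, whether some choice of accepting states makes an automaton minimal, is studied by Rodaro and Silva (2011). Encoding Boolean gates by pairs of states, as we do for Theorem 5, comes from the P-hardness of bisimilarity (Balcázar, Gabarró and Sántha 1992). We add the switches and sensors that simulate quantifiers. Reading uniform strategies as truth assignments goes back to Schobbens (2004).

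**Discussion.** We have classified update existence for ATL-D and ATEL-D with a unary bound, a binary bound, and no bound. One fragment remains unsettled: for ATEL-D$^-$ with a binary bound or no bound, we prove only $\Sigma_2^P$-hardness and membership in PSPACE. The proof of Theorem 2 follows a single pair of runs, and it does not apply to knowledge or uniform strategies. The satisfiability question raised by GGM is not addressed here.

## References

Alechina, N.; De Giacomo, G.; Logan, B.; and Perelli, G. 2022. Automatic synthesis of dynamic norms for multi-agent systems. *KR*.

Alur, R.; Henzinger, T. A.; and Kupferman, O. 2002. Alternating-time temporal logic. *Journal of the ACM* 49(5).

Balcázar, J.; Gabarró, J.; and Sántha, M. 1992. Deciding bisimilarity is P-complete. *Formal Aspects of Computing* 4(6A).

Bonsma, P., and Cereceda, L. 2009. Finding paths between graph colourings: PSPACE-completeness and superpolynomial distances. *Theoretical Computer Science* 410(50).

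Galimullin, R.; Gladyshev, M.; Mittelmann, M.; and Motamed, N. 2025. Changing the rules of the game: Reasoning about dynamic phenomena in multi-agent systems. *AAMAS*. arXiv:2502.11785.

Galimullin, R.; Grosinger, H.; and Mittelmann, M. 2026. I would if I could: Reasoning about dynamics of actions in multi-agent systems. *KR*. arXiv:2604.26053.

Galimullin, R., and Kuijer, L. B. 2024. Synthesizing social laws with ATL conditions. *AAMAS*.

Gopalan, P.; Kolaitis, P. G.; Maneva, E.; and Papadimitriou, C. H. 2009. The connectivity of Boolean satisfiability: Computational and structural dichotomies. *SIAM Journal on Computing* 38(6). arXiv:cs/0609072.

He, Y.; Mittelmann, M.; Murano, A.; Saffidine, A.; and Thielscher, M. 2025. Repairing general game descriptions. arXiv:2508.10438.

van der Hoek, W.; Roberts, M.; and Wooldridge, M. 2007. Social laws in alternating time: Effectiveness, feasibility, and synthesis. *Synthese* 156(1).

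Huang, X.; Ruan, J.; Chen, Q.; and Su, K. 2016. Normative multiagent systems: A dynamic generalization. arXiv:1604.05086.

Rodaro, E., and Silva, P. V. 2011. Never minimal automata and the rainbow bipartite subgraph problem. *DLT*.

Ruzzo, W. L. 1980. Tree-size bounded alternation. *Journal of Computer and System Sciences* 21(2).

Savitch, W. J. 1970. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2).

Schobbens, P.-Y. 2004. Alternating-time logic with imperfect recall. *Electronic Notes in Theoretical Computer Science* 85(2).

Shoham, Y., and Tennenholtz, M. 1992. On the synthesis of useful social laws for artificial agent societies. *AAAI*.

Stockmeyer, L. J. 1976. The polynomial-time hierarchy. *Theoretical Computer Science* 3(1).

## Technical Appendix

**Theorem 2.** *In ATL-D$^-$, every reachable configuration of a CGS $G$ is reachable by at most one update, of size polynomial in $|G|$.*

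*Proof.* The *menu* of a state $v$ is $D(v)=\prod_a d(a,v)$. A state is *forced* if its menu is a singleton. Revocations never change a forced state. Boolean combinations of $has$ atoms give formulas of polynomial size $forced$, defining the forced states, and $menu_B$, defining the states with menu $B$. Two states *look alike* if they have the same label and menu.

For states $u,v$ and joint actions $j_1,\dots,j_k$, with $k\ge0$, put $u_0=u$, $v_0=v$, $u_i=o(u_{i-1},j_i)$ and $v_i=o(v_{i-1},j_i)$. The word $j_1\dots j_k$ is a *separator* of $u,v$ if $j_i\in D(u_{i-1})\cap D(v_{i-1})$ for all $i$, and $u_k,v_k$ do not look alike. A shortest separator has length less than $|V|^2$.

Write $u\approx_d v$ if there is no separator. This is the largest relation under which related states look alike and have related successors for each available joint action. It is an equivalence relation.

*Claim 1. If $u\approx_d v$, then $u$ and $v$ satisfy the same ATL-D$^-$ formulas in $d$.*

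We use induction on formulas, for all $d$. Atoms and Boolean cases are immediate. If $X$ is a union of $\approx_d$-classes, so is the set of states from which a given coalition can force the next state into $X$. This covers $\mathsf X$, and also $\mathsf U$ and $\mathsf R$ by their fixpoint characterisations.

Let $[\pi]^-$ lead to $d'$. Related states agree on the guards, so they still look alike in $d'$. Since menus only shrink, ${\approx_d}\subseteq{\approx_{d'}}$, and the induction hypothesis applies in $d'$.

*Claim 2. Let $u,v$ look alike and have a separator of length $k\ge1$ in which $u_i$ and $v_i$ are forced for $0<i<k$. Then a formula of size polynomial in $k$ and $|G|$ distinguishes $u$ and $v$.*

Let $D=D(u)=D(v)$. For a non-empty product set $B\subseteq D$, let $\rho_B$ be the revocation, with guards $menu_D$, that shrinks every menu equal to $D$ to $B$. If $B=D$, it is the empty sequence.

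After $\rho_{\{j_1\}}$, the first $k$ steps from $u$ and $v$ are determined and end in $u_k$ and $v_k$. If these two states then disagree on an atom $\theta$, take $\rho_{\{j_1\}}\Diamond^k\theta$.

Otherwise the update has made their menus equal. By symmetry, we may assume that originally $D(u_k)=D$ and $D(v_k)=\{j_1\}$, with $|D|\ge2$. Choose a two-element product set $B=\{j_1,j'\}\subseteq D$. Define $T^0\theta=\theta$ and $T^{i+1}\theta=forced\land\Diamond T^i\theta$, and let
$$\psi=T^{k-1}\neg forced,\qquad \psi'=T^{k-1}menu_{\{j_1\}}.$$
These formulas are mutually exclusive, and in the original configuration $u_1\models\psi$ and $v_1\models\psi'$. The update $\rho_B$ changes neither the set of forced states nor their menus, so it preserves the extensions of $\psi$ and $\psi'$. Thus $u\models\rho_B\Diamond\psi$ and $v\models\rho_B\Diamond\psi'$.

If either of these two formulas distinguishes $u$ and $v$, we are done. If neither does, then $o(u,j')\models\psi'$ and $o(v,j')\models\psi$. In that case, take
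$$\rho_{\{j'\}}\Diamond^k menu_{\{j_1\}}.$$
After this update, the unique $k$-step run from $u$ ends in a state with menu $\{j_1\}$. The unique $k$-step run from $v$ ends in a state that was not forced originally, and whose menu is now either unchanged or $\{j'\}$. So the formula holds at $u$ and fails at $v$.

*Claim 3. If $u\not\approx_d v$, then a formula of size polynomial in $|G|$ distinguishes $u$ and $v$.*

We use induction on the length $k$ of a shortest separator. For $k=0$, an atom suffices. Otherwise $u_i$ and $v_i$ look alike for all $i<k$. If Claim 2 does not apply, take the least $i$ with $0<i<k$ such that $u_i$ is not forced. By induction, some formula $\varphi$ distinguishes $u_i$ and $v_i$. If it also distinguishes $u$ and $v$, we are done. Otherwise, negating it if necessary, we may assume that it is false at both.

Choose an agent $b$ with at least two actions at $u_i$, and let $\alpha$ be one of them. The update $[\varphi:\alpha\to\{b\}]^-$ changes the menu of exactly one of $u_i,v_i$. It leaves $u$, $v$ and all forced states unchanged. In the updated configuration, Claim 2 therefore applies to $j_1\dots j_i$ and gives a formula $\chi$. Then $[\varphi:\alpha\to\{b\}]^-\chi$ distinguishes $u$ and $v$.

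This formula contains $\varphi$ only once. Each of the fewer than $|V|^2$ induction steps thus adds polynomially many symbols, which proves the claim.

By Claims 1 and 3, every union of $\approx_d$-classes is defined by a formula of polynomial size. Let a sequence $\rho$ of revocations lead from $d$ to $d'$. The states where agent $a$ has lost $\alpha$ form the extension of $has(a,\alpha)\land\neg\rho\,has(a,\alpha)$ in $d$. By Claim 1, this is a union of classes. Use its short definition as the guard of an item revoking $\alpha$ from $a$. Since every $d'(a,v)$ is non-empty, these $|Ag|\cdot|Act|$ items together lead from $d$ to $d'$. ∎

**Theorem 5.** *The binary and unbounded update existence problems for ATL-D$^+$ are PSPACE-complete. Hardness holds for one agent, two actions and the goal $\Diamond\Diamond q\land\Diamond\neg\Diamond q$.*

*Proof.* By Theorems 1 and 3, it suffices to prove hardness without a bound. We reduce from the PSPACE-complete problem of deciding the truth of $Q_1x_1\dots Q_mx_m\,\Psi$, with $\Psi$ in CNF (Stockmeyer 1976). We assume that $\Psi$ and its clauses are non-empty and contain no repetitions.

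*The circuit.* We use binary and-gates and or-gates, *switches*, which have one input, and *sensors*, which have none. Each gate $g$ will have two states $g^0,g^1$ in the model.

- For each literal $\lambda$ there is a switch $S_\lambda$, and for each of its two states there is a sensor *watching* that state. The gate $L_\lambda$ is the conjunction of these two sensors.
- The gate $H_{m+1}$ is the output of a circuit for $\Psi$ in which each literal $\lambda$ is replaced by $L_\lambda$.
- For $\lambda\in\{x_i,\neg x_i\}$, the input of $S_\lambda$ is $H_{i+1}$, and $E_\lambda=S_\lambda\land H_{i+1}$.
- We put $H_i=E_{x_i}\circ_i E_{\neg x_i}$, where $\circ_i$ is $\lor$ if $Q_i=\exists$ and $\land$ otherwise.
- A final switch $S_0$ has input $H_1$.

The circuit is acyclic, and no binary gate has two equal inputs.

Let $W$ be the set of states of switches. For a set $C\subseteq W$ of *closed* states, define the truth value $val(g,C)$ as follows. And-gates and or-gates behave as usual. A sensor is true iff the state it watches is in $C$. A switch $S$ with input $g$ is true if exactly one of $S^0,S^1$ is in $C$, and otherwise has the value $val(g,C\setminus\{S^0,S^1\})$.

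Let $\Lambda(C)$ be the set of literals $\lambda$ for which both states of $S_\lambda$ are in $C$. For a set $\Lambda$ of literals, let $f_{m+1}(\Lambda)$ say that every clause meets $\Lambda$, and put
$$f_i(\Lambda)=f_{i+1}(\Lambda\setminus\{x_i\})\circ_i f_{i+1}(\Lambda\setminus\{\neg x_i\}).$$
These functions are monotone. We claim that
$$val(H_i,C)=f_i(\Lambda(C))\quad\text{for all }C\subseteq W.\tag{1}$$

This is clear for $i=m+1$. For the downward induction step, it suffices to show that $val(E_\lambda,C)=f_{i+1}(\Lambda(C)\setminus\{\lambda\})$ for $\lambda\in\{x_i,\neg x_i\}$. If exactly one state of $S_\lambda$ is closed, this holds because $S_\lambda$ is true and $\lambda\notin\Lambda(C)$. Otherwise the value is $f_{i+1}(\Lambda(C)\setminus\{\lambda\})\land f_{i+1}(\Lambda(C))$, and monotonicity applies.

Starting from the set of all literals, the recursion for $f_1$ leaves one literal of each variable. Hence $val(S_0,W)=f_1(\Lambda(W))$ is the truth value of the quantified formula.

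*The model.* The states $g^0,g^1$ are labelled $p_g$. When we list two successors, $\alpha$ leads to the first and $\beta$ to the second. When we list one, both actions lead to it. Let $b,b'\in\{0,1\}$.

- For a switch $S$ with input $g$, the state $S^b$ leads to an unlabelled sink and to $g^b$. Each $w\in W$ has a twin $\hat w$ with the same label and outgoing transitions.
- For a sensor $g$ watching $w$, the state $g^1$ leads to $w$, and $g^0$ leads to $\hat w$.
- For $g=g_1\lor g_2$, the state $g^b$ leads to $g_1^b$ and $g_2^b$.
- For $g=g_1\land g_2$, there are four unlabelled states $g^{bb'}$, where $g^{bb'}$ leads to $g_1^b$ and $g_2^{b'}$. The state $g^1$ leads to $g^{00}$ and $g^{11}$, and $g^0$ leads to $g^{01}$ and $g^{10}$.
- An unlabelled root leads to $S_0^0$ and $S_0^1$.

Let $d_C$ give colour $\{\alpha\}$ to the states in $C$ and colour $*$ to all others. The set of these configurations is closed under grants, and a grant can only shrink $C$. The initial configuration is $d_W$. With $q=p_{H_1}$, the goal holds at the root iff exactly one state of $S_0$ is closed.

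*Claim 1. If $val(g,C)$ is true, then some ATL-D$^+$ formula holds at $g^1$ and fails at $g^0$ in $d_C$.*

We use induction on gates, for all $C$. After each step we conjoin $p_g$, so that the formula for $g$ fails at all states without this label.

- For a sensor, take $\Diamond\neg has(a,\beta)$.
- For an or-gate, take $\Diamond\chi$, where $\chi$ is the formula for a true input.
- For an and-gate, take $\Diamond(\Diamond\chi_1\land\Diamond\chi_2)$, where $\chi_1,\chi_2$ are the formulas for the inputs. Among the four states $g^{bb'}$, the inner conjunction holds only at $g^{11}$.
- For a switch with exactly one closed state, take $has(a,\beta)$ or its negation.
- For any other true switch $S$, take $[p_S:\beta\to\{a\}]^+\Diamond\chi$, where $\chi$ is the formula for its input at $C\setminus\{S^0,S^1\}$.

*Claim 2. If $val(g,C)$ is false, then $g^0$ and $g^1$ have the same colour in every configuration reachable from $d_C$.*

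We apply Lemma 1. Let $R_{d_C}$ consist of these pairs:

- $(g^0,g^1)$ for each gate $g$ that is false at $C$;
- $(w,\hat w)$ for each $w\in W\setminus C$;
- for each and-gate $g$ and each $b$, the pair $(g^{0b},g^{1b})$ if its first input is false at $C$, and the pair $(g^{b0},g^{b1})$ if its second input is false at $C$.

Condition (a) holds, since a false switch has both or neither of its states closed.

For (b), we check each kind of pair.

- An open state and its twin have the same successors.
- The states of a false sensor lead to an open state and its twin.
- Both inputs of a false or-gate are false.
- If the first input of an and-gate is false, match $g^{00}$ with $g^{10}$ and $g^{11}$ with $g^{01}$. The states in each of these pairs share one successor, and their other successors are $g_1^0$ and $g_1^1$. The second input is symmetric.
- If both states of a false switch are closed, their only successor is the sink. If both are open, the input of the switch is false at $C$.

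For (c), let $C'\subseteq C$ be such that $d_{C'}$ respects $R_{d_C}$. It suffices to show that every gate false at $C$ is false at $C'$. We use induction on gates, where sensors, and-gates and or-gates are immediate. The states of a false switch $S$ are related, so both or neither of them lie in $C'$. Its input is some $H_i$, so $val(S,C')=val(H_i,C'\setminus\{S^0,S^1\})$. By (1) and monotonicity, this is false, because $val(H_i,C\setminus\{S^0,S^1\})$ is false. This proves the claim.

If the quantified formula is true, Claim 1 gives a formula $\chi$ for $S_0$ at $W$. The update $[\chi:\beta\to\{a\}]^+$ opens $S_0^1$ and leaves $S_0^0$ closed, so it achieves the goal. If the quantified formula is false, Claim 2 shows that these two states always have the same colour, so no sequence achieves the goal. ∎
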